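\documentclass[a4paper]{article}
\usepackage[top=3.5cm,bottom=3.5cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{palatino,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Reach}{\overline{\rm Reach}_{\rm st}}

\title{A short proof of small-time approximate phase control\\ for rotating linear molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{CP} Chambrion and Pozzoli computed a small-time limit of conjugated Schr\"odinger propagators on a closed Riemannian manifold. They used it to show that three orthogonal electric fields of unrestricted amplitude can multiply the wave function of a rotating linear molecule by any phase, approximately in $L^2$ and in arbitrarily small time. We give a short self-contained proof of both results. The quadratic saturation procedure is replaced by a linear rule, obtained by expanding a single sum of squares, and Euler's identity then yields all polynomial phases. The argument uses only forward time, needs no spherical harmonics, and applies to round spheres of any dimension with any bounded free potential.
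\end{abstract}

\section{Introduction}
\subsection{The model}
Consider a smooth compact Riemannian manifold $(M,g)$ without boundary, with gradient $\nabla_g$ and Laplace--Beltrami operator $\Delta_g$. For real $\varphi$ we write $|\nabla_g\varphi|^2=g(\nabla_g\varphi,\nabla_g\varphi)$, and $\|\cdot\|$ denotes the norm of $L^2(M,\mathbb{C})$. Given $V\in L^\infty(M,\mathbb{R})$ and $W_1,\dots,W_m\in C^\infty(M,\mathbb{R})$, we study the equation
\begin{equation}\label{eq:schro}
i\partial_t\psi=\Big(-\Delta_g+V+\sum_{j=1}^m u_j(t)W_j\Big)\psi,\qquad \psi(0)=\psi_0\in L^2(M,\mathbb{C}).
\end{equation}
The controls $u_j$ are real and piecewise constant, with no bound on their size. For each value of $u$ the operator in parentheses is self-adjoint on $H^2(M,\mathbb{C})$. The solution at time $T>0$ is denoted by $\mathcal{R}_T(\psi_0,u)$, and we call the unitary operator $\mathcal{R}_T(\cdot,u)$ a \emph{propagator of duration $T$}.

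Our main example is the unit sphere $S^d\subset\mathbb{R}^{d+1}$, controlled through the Cartesian coordinates:
\begin{equation}\label{eq:sphere}
i\partial_t\psi=\Big(-\Delta_{S^d}+V+\sum_{j=1}^{d+1}u_j(t)x_j\Big)\psi .
\end{equation}
For $d=2$ and $V=0$ this is the system of \cite{CP}: a rigid linear molecule whose dipole is coupled to three orthogonal electric fields.

\subsection{Small-time approximate controllability}
\begin{definition}
For $\psi_0\in L^2(M,\mathbb{C})$, let $\Reach(\psi_0)$ be the set of states that lie, for every $\tau>0$, in the $L^2$-closure of
$$\{\mathcal{R}_T(\psi_0,u)\mid 0<T<\tau,\ u \text{ piecewise constant}\}.$$
\end{definition}
All integrable controls are allowed in \cite{CP}, so reachability in our sense implies reachability in theirs. We refer throughout to the arXiv version of that paper of July 2022.

The small-time control of phases was introduced by Duca and Nersesyan \cite{DN}, who adapted the saturation method of Agrachev and Sarychev \cite{AS} to nonlinear Schr\"odinger equations on tori. Its basic rule is quadratic: if all multiples of a smooth phase $\varphi$ can be produced in small time, then so can $-|\nabla_g\varphi|^2$. Iterating the rule raises two problems. One has to recover the opposite sign, and one has to show that the phases generated are dense.

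Chambrion and Pozzoli carried the rule over to closed manifolds. On $S^2$ they proved density by computing squared gradients componentwise, treating separately degree two, pure powers and mixed monomials \cite[Lemma 7]{CP}. They obtain the opposite sign in the sketched proof of an auxiliary result, \cite[Theorem 6]{CP}, by changing the sign of a parameter $\delta$. Since $\delta$ is the duration of a free evolution, this step requires a further argument. We neither use nor reprove that auxiliary result, which is stated for arbitrary smooth $W_j$.

Parada \cite{Par} solved both problems on compact normal homogeneous spaces, including spheres, with a constant function among the control potentials. He recovers the sign at each stage by summing squared gradients over an orthonormal basis of an invariant space \cite[Lemma 3.1]{Par}, and obtains density from highest-weight vectors and Peter--Weyl theory. Buffe, Duca and Parada \cite{BDP} treated all closed manifolds by a combinatorial induction, with a larger family of potentials built from an isometric embedding. Following Beauchard and Pozzoli \cite{BP}, these two papers go on to global approximate controllability, which we do not consider.

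\subsection{Main results}
We reprove the main results of \cite{CP}. The first is the limit behind the quadratic rule \cite[Theorem 2]{CP}.

\begin{theorem}\label{thm:limit}
Let $(M,g)$ be a smooth closed Riemannian manifold, $V\in L^\infty(M,\mathbb{R})$, $\varphi,W_1,\dots,W_m\in C^\infty(M,\mathbb{R})$ and $u\in\mathbb{R}^m$. For every $\psi_0\in L^2(M,\mathbb{C})$ one has, in $L^2(M,\mathbb{C})$,
\begin{align*}
\lim_{\delta\to0^+}&e^{-i\delta^{-1/2}\varphi}\exp\Big(-i\delta\Big(-\Delta_g+V+\sum_{j=1}^m\frac{u_j}{\delta}W_j\Big)\Big)e^{i\delta^{-1/2}\varphi}\psi_0\\
&=\exp\Big(-i|\nabla_g\varphi|^2-i\sum_{j=1}^mu_jW_j\Big)\psi_0 .
\end{align*}
\end{theorem}

The second is the control of phases. The case $d=2$, $V=0$ is \cite[Theorem 3]{CP}.

\begin{theorem}\label{thm:sphere}
Let $d\ge1$ and $V\in L^\infty(S^d,\mathbb{R})$. For system \eqref{eq:sphere},
$$e^{i\phi}\psi_0\in\Reach(\psi_0)\qquad\text{for all }\psi_0\in L^2(S^d,\mathbb{C}),\ \phi\in L^2(S^d,\mathbb{R}).$$
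\end{theorem}

It implies the following transfers between spherical harmonics \cite[Corollary 4]{CP}.

\begin{corollary}\label{cor:harmonics}
For system \eqref{eq:sphere} with $d=2$ and $V=0$, one has $(-1)^jY^j_{\pm j}\in\Reach(Y^j_{\mp j})$ for every $j\in\mathbb{N}$.
\end{corollary}

The main simplification lies in the passage from Theorem \ref{thm:limit} to Theorem \ref{thm:sphere}. When $\sum_j|\nabla_gW_j|^2$ is a positive constant, we show that the smooth phases that can be produced with every amplitude are stable under the \emph{linear} maps $h\mapsto g(\nabla_gW_j,\nabla_gh)$ (Theorem \ref{thm:linear}). A linear rule has no preferred sign, and on the sphere this one raises the degree of a polynomial by one. Both problems are thus settled without a sequence of saturation spaces, a case analysis or representation theory.

Several ingredients have precedents. The constancy of $\sum_j|\nabla_gx_j|^2$ appears in \cite{CP} and is used to recover signs in \cite{Par,BDP}. Unbalanced rescaling, which isolates the cross term of a quadratic map, is a familiar device in geometric control (see, e.g., \cite{JK,Shi}). The closest analogue of Theorem \ref{thm:linear} that we know is on $\mathbb{R}^d$, where Duca and Pozzoli \cite{DP} differentiate phases by first producing translations; see also \cite[Proposition 23]{BP}. Our argument does not need to produce any transport operator.

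\subsection{Structure of the paper}
Theorem \ref{thm:limit} is proved in Section \ref{sec:limit}, and the linear rule in Section \ref{sec:linear}. Section \ref{sec:sphere} contains the proofs of Theorem \ref{thm:sphere} and Corollary \ref{cor:harmonics}. The Appendix, on which no proof depends, expresses the linear rule through commutators.

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}
We use the approximate solution of \cite[Section 3]{DN}. Unitarity replaces the energy estimates of that paper, and the theorems on strong resolvent convergence invoked in \cite{CP} are not needed.

All the operators in the statement are unitary, so by density we may take $\psi_0$ smooth. Set
$$H_\delta=\delta(-\Delta_g+V)+\sum_ju_jW_j,\qquad L=|\nabla_g\varphi|^2+\sum_ju_jW_j,$$
and let $a(s)=e^{-isL}\psi_0$ and $w(s)=e^{i\delta^{-1/2}\varphi}a(s)$. The product rule gives
$$(H_\delta-L)w=e^{i\delta^{-1/2}\varphi}\Big(\delta(-\Delta_g+V)a-i\delta^{1/2}\big(2g(\nabla_g\varphi,\nabla_ga)+a\Delta_g\varphi\big)\Big).$$
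The function $a$ is smooth on $[0,1]\times M$ and does not depend on $\delta$. Hence $\|(H_\delta-L)w(s)\|\le C\delta^{1/2}$ for $s\in[0,1]$ and $\delta\in(0,1]$, with $C$ independent of $s$ and $\delta$. Since $w\in C^1([0,1],H^2)$ and $w'=-iLw$,
$$\|e^{iH_\delta}w(1)-w(0)\|=\Big\|\int_0^1ie^{isH_\delta}(H_\delta-L)w(s)\,ds\Big\|\le C\delta^{1/2}.$$
Applying the unitary operator $e^{-i\delta^{-1/2}\varphi}e^{-iH_\delta}$ inside the first norm, we get
$$\big\|e^{-iL}\psi_0-e^{-i\delta^{-1/2}\varphi}e^{-iH_\delta}e^{i\delta^{-1/2}\varphi}\psi_0\big\|\le C\delta^{1/2},$$
which proves the theorem.\qed

\section{Small-time control by a linear rule}\label{sec:linear}
For $\tau>0$, let $\mathcal{U}_\tau$ be the set of unitary operators $A$ on $L^2(M,\mathbb{C})$ with the following property: for every $\psi\in L^2(M,\mathbb{C})$ and $\epsilon>0$, some propagator $P$ of \eqref{eq:schro} of duration less than $\tau$ satisfies $\|P\psi-A\psi\|<\epsilon$. Define
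$$\mathcal{U}=\bigcap_{\tau>0}\mathcal{U}_\tau,\qquad \mathcal{H}=\{\phi\in L^2(M,\mathbb{R})\mid e^{it\phi}\in\mathcal{U}\text{ for all }t\in\mathbb{R}\}.$$
Thus $e^{i\phi}\psi_0\in\Reach(\psi_0)$ for every $\phi\in\mathcal{H}$ and every $\psi_0$. We first prove some standard facts (compare \cite[Lemma 6 and Proposition 22]{BP}).

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\mathcal{U}$ is stable under products and under strong limits that are unitary.
\item[(ii)] $\mathcal{H}$ is a closed linear subspace of $L^2(M,\mathbb{R})$ containing $W_1,\dots,W_m$.
\item[(iii)] If $\varphi\in\mathcal{H}$ is smooth, then $e^{-i|\nabla_g\varphi|^2}\in\mathcal{U}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By its definition, each $\mathcal{U}_\tau$ is stable under unitary strong limits. If $P$ and $Q$ are propagators, then $PQ$ is the propagator of the concatenated control, and
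$$\|PQ\psi-AB\psi\|\le\|Q\psi-B\psi\|+\|P(B\psi)-A(B\psi)\|.$$
Hence $A\in\mathcal{U}_\sigma$ and $B\in\mathcal{U}_\tau$ imply $AB\in\mathcal{U}_{\sigma+\tau}$, and (i) follows.

(ii) Theorem \ref{thm:limit} with $\varphi=0$ expresses $e^{itW_j}$ as a strong limit of propagators whose durations tend to $0$. So $W_j\in\mathcal{H}$, and $\mathcal{H}$ is a linear space by (i). If $\phi_n\in\mathcal{H}$ and $\phi_n\to\phi$ in $L^2$, pass to a subsequence converging almost everywhere. Then $e^{it\phi_n}\to e^{it\phi}$ strongly by dominated convergence, so $\phi\in\mathcal{H}$.

(iii) Fix $\tau>0$. For $0<\delta<\tau/3$, each factor of $e^{-i\delta^{-1/2}\varphi}\,e^{-i\delta(-\Delta_g+V)}\,e^{i\delta^{-1/2}\varphi}$ lies in $\mathcal{U}_{\tau/3}$. The product lies in $\mathcal{U}_\tau$, and so does its strong limit, which is $e^{-i|\nabla_g\varphi|^2}$ by Theorem \ref{thm:limit}.
\end{proof}

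We now turn the quadratic rule (iii) into a linear one.

\begin{theorem}\label{thm:linear}
Assume that $\sum_{j=1}^m|\nabla_gW_j|^2$ is equal to a constant $c>0$. If $h_1,\dots,h_m\in\mathcal{H}$ are smooth, then
$$\phi:=\sum_{j=1}^mg(\nabla_gW_j,\nabla_gh_j)\in\mathcal{H}.$$
\end{theorem}
\begin{proof}
Let $t\in\mathbb{R}$ and $\lambda>0$. The functions $\lambda W_j-\frac{t}{2\lambda}h_j$ are smooth elements of $\mathcal{H}$, so Lemma \ref{lem:basic} gives $e^{-iF_\lambda}\in\mathcal{U}$ for
\begin{equation}\label{eq:square}
F_\lambda:=\sum_{j=1}^m\Big|\nabla_g\Big(\lambda W_j-\frac{t}{2\lambda}h_j\Big)\Big|^2=c\lambda^2-t\phi+\frac{t^2}{4\lambda^2}\sum_{j=1}^m|\nabla_gh_j|^2 .
\end{equation}
Let $\lambda\to\infty$ through values with $c\lambda^2\in2\pi\mathbb{N}$. Then $e^{-iF_\lambda}\to e^{it\phi}$ uniformly on $M$, so $e^{it\phi}\in\mathcal{U}$.
\end{proof}

\section{Example: the sphere}\label{sec:sphere}
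We now take $M=S^d$ and $W_j=x_j$ for $j=1,\dots,d+1$.

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
The gradient of $x_j$ at $x\in S^d$ is $e_j-x_jx$, the tangential part of the $j$-th basis vector. If $p$ is a homogeneous polynomial of degree $n$ on $\mathbb{R}^{d+1}$, Euler's identity $\sum_kx_k\partial_kp=np$ therefore gives
\begin{equation}\label{eq:euler}
g(\nabla_gx_j,\nabla_gp)=\partial_jp-n\,x_jp\qquad\text{on }S^d.
\end{equation}
In particular $\sum_j|\nabla_gx_j|^2=\sum_j(1-x_j^2)=d$, so Theorem \ref{thm:linear} applies. The choice $h_j=x_j$ for all $j$ shows that $\mathcal{H}$ contains the constants, hence all real polynomials of degree at most $1$.

Suppose that $\mathcal{H}$ contains all real polynomials of degree at most $n$, where $n\ge1$, and let $p$ be a monomial of degree $n$. The left-hand side of \eqref{eq:euler} is in $\mathcal{H}$, by Theorem \ref{thm:linear} with $h_j=p$ and $h_k=0$ for $k\neq j$. So is $\partial_jp$, and therefore so is $x_jp$. Every monomial of degree $n+1$ has this form.

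By induction, $\mathcal{H}$ contains all real polynomials. These are dense in $L^2(S^d,\mathbb{R})$ by the Stone--Weierstrass theorem. As $\mathcal{H}$ is closed, $\mathcal{H}=L^2(S^d,\mathbb{R})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:harmonics}]
In terms of the longitude $\alpha\in[0,2\pi)$ and the colatitude $\beta$, one has $Y^j_{\pm j}=(\mp1)^jc_j\sin^j(\beta)e^{\pm ij\alpha}$ with $c_j>0$. Thus $(-1)^jY^j_{\pm j}=e^{\pm2ij\alpha}Y^j_{\mp j}$, and we apply Theorem \ref{thm:sphere} with $\phi=\pm2j\alpha$.
\end{proof}

\section{Conclusion}
The control of phases for the linear molecule rests on one Duhamel estimate and on the two identities \eqref{eq:square} and \eqref{eq:euler}. The only divergent term in \eqref{eq:square} is a constant, which disappears modulo $2\pi$. For this reason neither backward evolution nor a constant control potential is required.

\appendix
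\section{An interpretation in terms of Lie brackets}
Let $H_0=-\Delta_g+V$. For smooth real $f$ and $h$ one has, on smooth functions,
$$-\tfrac12[h,[f,H_0]]=g(\nabla_gf,\nabla_gh).$$
The hypothesis of Theorem \ref{thm:linear} thus says that the quadratic brackets $[W_j,[W_j,H_0]]$ add up to a nonzero multiple of the identity. The conclusion says that the mixed brackets $[h,[W_j,H_0]]$, for smooth $h\in\mathcal{H}$, can be followed in both directions. This agrees with the principle, developed for finite-dimensional systems in \cite{BP2}, that quadratic brackets are the obstacle to be removed in small-time control. The route suggested by that principle is to follow the first-order operator $[W_j,H_0]$ and then commute it with $h$. Formula \eqref{eq:square} reaches the same bracket using only multiplication operators, which commute, so no Trotter product formula is needed.

\end{document}
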